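# Algebraic Clustering of Affine Subspaces among Arbitrary Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algebraic subspace clustering (ASC) handles subspaces of any dimension, but it needs exponentially many points, no outliers, and data that satisfy no equations beyond those of the subspaces. We show that such extra equations can be used to remove the first two restrictions. We give a deterministic algorithm that attaches an affine subspace to each of $N$ points of $\mathbb R^D$, using polynomially many arithmetic operations. Suppose that some of the points are in linear general position in a subspace $\mathbb A$ and lie on an unknown variety of dimension $r$ and degree $\delta$. Run in degree $k\ge\ln N$, the algorithm returns $\mathbb A$ at all but $\delta k^r+2N(\ln N)/k$ of these points, whatever the other points are. Hence a subspace of any dimension that holds any fraction of the data is recovered exactly, at a cost exponential only in $r$. For curves, the required number of inliers is within a logarithmic factor of the point where the problem becomes NP-hard.

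## 1 Introduction

Many tasks in vision and machine learning ask for the affine subspaces that explain a given set of points. The available tools include sparse representation [4], random sampling [5] and algebraic geometry. The algebraic method, *Algebraic Subspace Clustering* (ASC) [2], fits polynomials to the data and reads the subspaces off their gradients. It applies even when the subspace dimension $d$ is close to the ambient dimension $D$.

**Limits of algebraic subspace clustering.** Tsakiris and Vidal [1] proved that ASC is correct for affine subspaces. Their concern was that homogeneous coordinates confine the data to a thin subset of the associated linear subspaces, and they showed that this particular degeneracy is harmless. Three restrictions remain. Other degeneracies, such as data on a curved surface inside a subspace, can make ASC fail. A single outlier can destroy the vanishing polynomials. Finally, $n$ hyperplanes require $\binom{n+D}{n}-1$ points, and reducing this exponential cost is left open in [1].

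**Dealing with outliers.** If a subspace holds a fraction $\alpha$ of the data, random sampling finds it in about $\alpha^{-(d+1)}$ trials. Hardt and Moitra [6] gave a polynomial-time algorithm for $\alpha>d/D$ and data in general position, together with evidence that smaller fractions are intractable. The same threshold governs Tyler's estimator [7]. If the outliers are randomly perturbed, it can be lowered to about $(d/D)^\ell$ in time $D^{O(\ell)}$ [8]. For hyperplanes, all these thresholds tend to one.

List-decoding methods [9], [10] tolerate a majority of arbitrary outliers. They need inliers drawn from a distribution with certifiable anti-concentration or hypercontractivity, such as a Gaussian; see [11] for a recent account. Low-dimensional data can be far from this model. On the trigonometric moment curve, for instance, the Dirichlet kernel is an affine function whose kurtosis grows linearly with the dimension.

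**Paper contributions.** We prove that when the inliers lie on an unknown algebraic variety, its dimension $r$ replaces $d$ in the exponent. The main results hold in the worst case and assume nothing about the outliers, the angles or the dimensions of the subspaces. Let $\delta$ be the degree of the variety.

1. A subspace holding a fraction $\alpha$ of the points is recovered exactly, in a list of at most $2/\alpha$ subspaces, once $\alpha N\ge4\delta\lceil8\alpha^{-1}\ln N\rceil^r$.
2. For $r=1$ and $\alpha=1/2$, this condition is optimal up to a factor $O(\log N)$, unless $\mathrm{NP}\subset\mathrm{BPP}$.
3. Without outliers, $O(\delta n^{r+1})$ points per subspace suffice to cluster $n$ subspaces.

As in [1], the inliers are noiseless. For inliers that fill their subspace, so that $r=d$, the cost remains exponential.

**Related ideas.** The closest precedent is list decoding by interpolation and factorization [12], [13]. For curves, our threshold agrees with Sudan's up to a factor $O(\sqrt{\log N})$. That approach needs coordinates on the variety. Projecting to $\mathbb R^{r+1}$ provides them, but the image is a hypersurface of degree $\delta$, and interpolating it takes on the order of $\delta^{r+1}$ points. Our bound is nearly linear in $\delta$, and nothing is factored.

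Our ascending filtration is a counterpart of the descending one in [3]. It is related in spirit to filtration attacks on algebraic-geometry codes [14] and to Wong sequences [15]. Peeling off bases follows the forest decomposition of Nagamochi and Ibaraki [16], and the weighted Bézout count follows Heintz and Schnorr [17]. Spans of tensor powers are used for clustering, under independence conditions, in [18]. Their low rank on varieties is exploited in [19], [20].

## 2 Algebraic Subspace Clustering Review

We fix notation in Section 2.1, recall the guarantee of ASC in Section 2.2, and collect three classical facts in Section 2.3.

### 2.1 Vanishing Polynomials

Let $\mathcal R_k$ be the space of real polynomials of degree at most $k$ in $D$ variables. For a set $\mathcal X$, let $\mathcal I_{\mathcal X,k}\subset\mathcal R_k$ consist of those that vanish on $\mathcal X$. The *Hilbert function* of $\mathcal X$ is
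$$h_{\mathcal X}(k)=\dim\mathcal R_k-\dim\mathcal I_{\mathcal X,k}=\dim\mathcal R_k|_{\mathcal X}.$$
For finite $\mathcal X$, this is the rank of the *Veronese matrix*, whose columns list the monomials of degree at most $k$ evaluated at the points. We call $\mathcal X$ *$k$-independent* if $h_{\mathcal X}(k)=|\mathcal X|$. Subsets of $k$-independent sets are $k$-independent.

We call affine subspaces *flats*, and write $\mathcal Z(\cdot)$ for zero sets in $\mathbb C^D$.

### 2.2 Main Theorem of ASC

In affine coordinates the known guarantee reads as follows. Our proofs do not use it.

**Theorem 1** ([1], [2]). *Let $\Psi$ be a union of $n$ flats whose homogenization is transversal. Let $\mathcal X\subset\Psi$ be in general position, meaning that $\mathcal I_{\mathcal X,n}=\mathcal I_{\Psi,n}$. If $x\in\mathcal X$ lies on exactly one of the flats, say $\mathbb A$, then*
$$\mathbb A=x+\{\nabla p(x):p\in\mathcal I_{\mathcal X,n}\}^\perp.\tag{1}$$

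### 2.3 Dimension and Degree of a Variety

A *variety* is a zero set in $\mathbb C^D$. It may be reducible, and its *degree* is the sum of the degrees of all its irreducible components. A variety *spans* a real flat $\mathbb A$ if its complex affine hull is the complexification $\mathbb A_{\mathbb C}$.

**Proposition 2.** *Let $\mathcal W$ be an irreducible variety of dimension $s$.*

(a) (Bézout [21, Thm. I.7.7]) *If $p\in\mathcal R_k$ does not vanish identically on $\mathcal W$, then the components of $\mathcal W\cap\mathcal Z(p)$, if any, have dimension $s-1$ and total degree at most $k\deg\mathcal W$.*

(b) ([22, Cor. 18.12]) *The affine hull of $\mathcal W$ has dimension at most $s+\deg\mathcal W-1$.*

(c) (Chardin [23]) *The complex polynomials of degree at most $k$ restrict to a space of functions on $\mathcal W$ of dimension at most $\deg\mathcal W\binom{k+s}{s}$.*

## 3 Problem Statement and Contributions

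Section 3.1 defines the problem, and Section 3.2 shows why ASC does not solve it. Section 3.3 describes the algorithm, and Section 3.4 states the results.

### 3.1 Robust Affine Subspace Clustering Problem

We are given a set $\mathcal X\subset\mathbb R^D$ of $N\ge8$ points. An unknown subset $\mathcal X_0$ of *inliers* lies in an unknown flat $\mathbb A$, which we want to find. The remaining points are arbitrary. They may belong to other clusters, or be chosen by an adversary who knows $\mathcal X_0$.

**Definition 3.** A set $\mathcal X_0\subset\mathbb A$ is in *linear general position* in $\mathbb A$ if every flat $\mathbb F\subsetneq\mathbb A$ contains at most $\dim\mathbb F+1$ of its points. It has *type $(r,\delta)$* if it lies on a variety of dimension at most $r$ and degree at most $\delta$.

The variety need not be smooth or irreducible. The algorithm is told neither the variety nor its type.

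**Example 4.** Points in the image of a polynomial map $\mathbb R^r\to\mathbb R^D$ of degree $e$ have type $(r,e^r)$. Translates of a periodic image with frequencies in $[-e,e]^2$ have type $(2,8e^2)$. In both cases the points can span a flat of dimension much larger than that of the variety.

### 3.2 Traditional Algebraic Approach

Formula (1) computes a tangent space of the zero set of the fitted polynomials. When the data satisfy extra equations, this space can be too small.

**Example 5.** In $\mathbb R^3$, take the parabola $x_2=x_1^2$ in each of the planes $x_3=0$ and $x_3=1$. Let $\mathcal X$ consist of at least five points of each parabola, including the origin. Then
$$\mathcal I_{\mathcal X,2}=\operatorname{Span}\{x_2-x_1^2,\ x_3(x_3-1)\}.$$
At the origin, (1) returns the $x_1$-axis instead of the plane. Moreover, one outlier off the two planes removes the polynomial $x_3(x_3-1)$ that describes them.

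This raises two questions.

**Question 6.** Can the flats be recovered from data on unknown varieties, at a cost governed by these varieties?

**Question 7.** Can this be done when most of the points are arbitrary outliers?

### 3.3 Layered Algebraic Approach

The first ingredient repeats (1), each time keeping only the polynomials that vanish on the current estimate.

**Definition 8.** Fix $k\ge1$, a finite set $\mathcal S$ and $x\in\mathcal S$. Put $\mathbb L_0=\{x\}$ and
$$\mathbb L_{t+1}=x+\{\nabla p(x):p\in\mathcal I_{\mathcal S,k},\ p|_{\mathbb L_t}=0\}^\perp.\tag{2}$$
The gradients in (2) are orthogonal to $\mathbb L_t-x$, so $\mathbb L_t\subset\mathbb L_{t+1}$. This *ascending filtration* stabilizes within $D$ steps. We denote its limit by $\mathbb L(x;\mathcal S)$.

**Example 9.** At the origin in Example 5, $\mathbb L_1$ is the $x_1$-axis. The only members of $\mathcal I_{\mathcal X,2}$ that vanish on it are the multiples of $x_3(x_3-1)$. Thus $\mathbb L_2=\mathbb L_3$ is the plane $x_3=0$.

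The second ingredient chooses the set $\mathcal S$.

**Definition 10** (Layered ASC in degree $k$). Put $\mathcal X^{(1)}=\mathcal X$. While $\mathcal X^{(i)}$ is nonempty, choose any maximal $k$-independent subset $\mathcal S_i\subset\mathcal X^{(i)}$, called a *layer*, and put $\mathcal X^{(i+1)}=\mathcal X^{(i)}\setminus\mathcal S_i$. For each $x\in\mathcal S_i$, return $\mathbb L(x):=\mathbb L(x;\mathcal S_i)$.

By maximality of the layers,
$$\mathcal I_{\mathcal S_i,k}=\mathcal I_{\mathcal X^{(i)},k},\qquad\text{and so}\qquad\mathcal I_{\mathcal S_1,k}\subset\mathcal I_{\mathcal S_2,k}\subset\cdots.\tag{3}$$

The space $\mathcal R_k$ can be exponentially large, but it never has to be formed.

**Proposition 11.** *For every $k$, Layered ASC can be carried out with a number of arithmetic operations and zero tests bounded by a fixed polynomial in $N$ and $D$. For rational data, the sets $\mathcal X\cap\mathbb L(x)$ can be computed in randomized polynomial time on a Turing machine.*

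### 3.4 Contributions

Our main theorem answers both questions.

**Theorem 12.** *Run Layered ASC on $\mathcal X$ in degree $k\ge\ln N$. Let $\mathbb A$ be any flat, and let $\mathcal X_0\subset\mathcal X$ be in linear general position in $\mathbb A$ and of type $(r,\delta)$. Then*
$$\big|\{x\in\mathcal X_0:\mathbb L(x)\ne\mathbb A\}\big|\ \le\ \delta k^r+\frac{2\ln N}{k}\,|\mathcal X\setminus\mathbb A|.\tag{4}$$

Neither $D$ nor $\dim\mathbb A$ appears in (4), and one run serves all flats at once.

**Corollary 13.** *Let $0<\alpha\le1$ and $k=\lceil8\alpha^{-1}\ln N\rceil$. List the flats returned by at least $\alpha N/2$ points. This list has at most $2/\alpha$ members. It includes every flat $\mathbb A$ that has a set $\mathcal X_0$ as in Theorem 12 with*
$$|\mathcal X_0|\ \ge\ \alpha N\ \ge\ 4\delta k^r.\tag{5}$$
*For $r\ge1$ and any $0<\varepsilon<1$, the second inequality holds if $N^{1-\varepsilon}\ge\frac{4\delta}{\alpha}\big(\frac{5r}{\varepsilon\alpha}\big)^r$.*

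For instance, suppose that the covariates of a regression problem are in linear general position and of type $(r,\delta)$, with $\alpha N\ge4\delta k^r$. Then, for arbitrary responses, the list contains the graph of every affine function that fits $\alpha N$ of them.

For curves and $\alpha=1/2$, condition (5) asks for $O(\delta\log N)$ inliers. With $\delta$ inliers the problem is intractable, by a known construction [26], [27].

**Proposition 14.** *Let $r=1$ and $\alpha=1/2$. Unless $\mathrm{NP}\subset\mathrm{BPP}$, no randomized polynomial-time algorithm achieves the conclusion of Corollary 13 with (5) weakened to $|\mathcal X_0|\ge\alpha N\ge\delta$.*

In the setting of [1], where there are no outliers, degree $n$ suffices and transversality is not needed.

**Theorem 15.** *Let every point of $\mathcal X$ lie on exactly one of the flats $\mathbb A_1,\dots,\mathbb A_n$, where $n\ge2$. Suppose that each $\mathcal X_i=\mathcal X\cap\mathbb A_i$ is in linear general position in $\mathbb A_i$ and of type $(r,\delta)$. Then Layered ASC in degree $n$ returns $\mathbb A_i$ at all but at most $\delta n^r$ points of $\mathcal X_i$. If $|\mathcal X_i|>(n+1)\delta n^r$ for all $i$, then the $\mathbb A_i$ are exactly the flats returned more than $\delta n^{r+1}$ times.*

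Thus $n$ hyperplanes sampled along curves of degree $O(D)$ are clustered from $O(Dn^2)$ points each.

For random inliers, the first term of (4) can be replaced by the rank of their Veronese matrix.

**Theorem 16.** *Let $\dim\mathbb A\ge1$, and let $\mathcal X_0$ consist of independent random points of $\mathbb A$ whose laws give zero mass to every flat $\mathbb F\subsetneq\mathbb A$. Almost surely, for every finite $\mathcal X\supset\mathcal X_0$, every $k\ge\ln N$ and every choice of layers, (4) holds with $h_{\mathcal X_0}(k)$ in place of $\delta k^r$.*

*If moreover $\mathcal X_0$ has type $(r,\delta)$ and $|\mathcal X_0|\ge\alpha N$, then the list of Corollary 13 contains $\mathbb A$ as soon as $N^{1-\varepsilon}\ge\frac{4\delta}{\alpha}\big(\frac{10}{\varepsilon\alpha}\big)^r$ for some $0<\varepsilon<1$.*

For constant $\alpha$ and $\delta=D^{O(1)}$, polynomially many points therefore suffice up to $r=O(\log D)$.

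Finally, the method also finds the varieties themselves.

**Corollary 17.** *Let $\mathcal Y$ be an irreducible variety of dimension $r$ and degree $\delta$, defined by real polynomials of degree at most $e$. Let $\mathcal X_0\subset\mathcal X\cap\mathcal Y$ satisfy $h_{\mathcal X'}(e)=\min\{|\mathcal X'|,h_{\mathcal Y}(e)\}$ for all $\mathcal X'\subset\mathcal X_0$. Suppose that $|\mathcal X_0|\ge\alpha N\ge4\delta(ek)^r$, with $k$ as in Corollary 13. From $\mathcal X$, $\alpha$ and $e$ one can compute, in a number of operations polynomial in $N$ and $D$, at most $2/\alpha$ subsets of $\mathcal X$, one of which is $\mathcal X\cap\mathcal Y$.*

**Remark 18.** Both terms of (4) are needed. If $\mathcal X$ consists of $k$ collinear points, then $\mathbb L(x)=\{x\}$ for all of them.

For the second term, let $\mathbb A$ be a hyperplane of $\mathbb R^{r+1}$. A set of $\binom{k+r}{r}$ generic points of $\mathbb A$ and $\binom{k+r}{r+1}$ generic points outside it has no nonzero vanishing polynomial in $\mathcal R_k$. If all layers have this form, every point returns $\mathbb R^{r+1}$. The number of failing inliers is then $\frac{r+1}{k}|\mathcal X\setminus\mathbb A|$.

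Section 4 develops the geometric tools, and Section 5 proves the results above.

## 4 Algebraic Geometry of Filtrations and Layers

A filtration fails if it leaves $\mathbb A$ or stops before filling it. Section 4.1 gives a condition that excludes each failure. Sections 4.2 and 4.3 show that few inliers violate these conditions.

### 4.1 The Limit of the Filtration

Let $\mathbb L$ be a flat through $x$. Let $b_1,\dots,b_c$ be a basis of $(\mathbb L-x)^\perp$, and put $\ell_a(z)=b_a^\top(z-x)$. Taking the $\ell_a$ as coordinates shows that the members of $\mathcal R_k$ vanishing on $\mathbb L$ are exactly the polynomials
$$p=\sum_{a=1}^cg_a\ell_a,\quad g_a\in\mathcal R_{k-1},\qquad\text{for which}\qquad\nabla p(x)=\sum_{a=1}^cg_a(x)b_a.\tag{6}$$

**Lemma 19.** *Let $x\in\mathcal S\cap\mathbb A$. If some $g\in\mathcal R_{k-1}$ vanishes on $\mathcal S\setminus\mathbb A$ but not at $x$, then $\mathbb L(x;\mathcal S)\subset\mathbb A$.*

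*Proof.* We have $\mathbb L_0\subset\mathbb A$. Suppose that $\mathbb L_t\subset\mathbb A$, and let $b\perp\mathbb A-x$. The polynomial $g(z)\,b^\top(z-x)$ belongs to $\mathcal I_{\mathcal S,k}$ and vanishes on $\mathbb L_t$. Its gradient at $x$ is $g(x)b$, so $b\perp\mathbb L_{t+1}-x$. Hence $\mathbb L_{t+1}\subset\mathbb A$. ∎

**Lemma 20.** *Let $x\in\mathcal S$ lie on an irreducible variety $\mathcal W\subset\mathcal Z(\mathcal I_{\mathcal S,k})$ that spans $\mathbb A$. Then $\mathbb A\subset\mathbb L(x;\mathcal S)$.*

*Proof.* Use (6) with $\mathbb L=\mathbb L(x;\mathcal S)$. We may assume $c\ge1$. Since $\mathbb L$ is a fixed point of (2), there are $p_1,\dots,p_c\in\mathcal I_{\mathcal S,k}$ that vanish on $\mathbb L$ and satisfy $\nabla p_a(x)=b_a$. By (6),
$$(p_1,\dots,p_c)^\top=M\,(\ell_1,\dots,\ell_c)^\top$$
for a $c\times c$ polynomial matrix $M$ with $M(x)=I$.

Multiplying by the adjugate of $M$ shows that each $(\det M)\ell_a$ vanishes on $\mathcal W$. Since $\mathcal W$ is irreducible and $\det M(x)=1$, each $\ell_a$ vanishes on $\mathcal W$. It therefore vanishes on the affine hull $\mathbb A_{\mathbb C}$. ∎

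The filtration is also monotone. If $x\in\mathcal S\cap\mathcal S'$, induction on $t$ in (2) gives
$$\mathcal I_{\mathcal S,k}\subset\mathcal I_{\mathcal S',k}\ \Longrightarrow\ \mathbb L(x;\mathcal S')\subset\mathbb L(x;\mathcal S).\tag{7}$$

### 4.2 Separating Inliers from Outliers in a Layer

We need a standard growth property of Hilbert functions, and include its proof.

**Lemma 21.** *If $\mathcal B$ is nonempty and $0\le j\le k$, then $h_{\mathcal B}(j)\ge h_{\mathcal B}(k)^{j/k}$.*

*Proof.* Homogenization identifies $\mathcal R_j$ with the forms of degree $j$ in $D+1$ variables. Let $J$ be the ideal generated by the forms that vanish at $(1,z)$ for all $z\in\mathcal B$. Fix a monomial order, and let $M_j$ be the set of monomials of degree $j$ outside the initial ideal of $J$. Then $|M_j|=h_{\mathcal B}(j)$ [25, Ch. 9].

Write each member of $M_j$ as the nondecreasing $j$-tuple of the indices of its variables. Deleting any one entry gives a member of $M_{j-1}$. The Loomis–Whitney inequality [24] states that, for a finite set $M$ of $j$-tuples, $|M|^{j-1}$ is at most the product of the sizes of its images under the $j$ deletions. Hence $|M_j|^{j-1}\le|M_{j-1}|^j$ for $j\ge2$.

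Thus $h_{\mathcal B}(j)^{1/j}$ is nonincreasing for $j\ge1$. The case $j=0$ is trivial. ∎

**Lemma 22.** *Let $\mathcal S$ be $k$-independent, with $|\mathcal S|\le N$ and $k\ge\ln N$. Put $\mathcal O=\mathcal S\setminus\mathbb A$, and let $\mathcal B$ be the set of points of $\mathcal S\cap\mathbb A$ at which every member of $\mathcal I_{\mathcal O,k-1}$ vanishes. Then $|\mathcal B|\le\frac{2\ln N}{k}|\mathcal O|$.*

*Proof.* We may assume that $\mathcal B$ is nonempty. Then $\mathcal O$ is nonempty too, since otherwise $1\in\mathcal I_{\mathcal O,k-1}$. Choose $\ell\in\mathcal R_1$ that vanishes on $\mathbb A$ and at no point of $\mathcal O$.

We use Castelnuovo's hyperplane-section argument. For $0\le j\le k-1$ we have $\mathcal I_{\mathcal O,j}\subset\mathcal I_{\mathcal B,j}$. So $p|_{\mathcal O}\mapsto p|_{\mathcal B}$ is a well-defined surjection from $\mathcal R_j|_{\mathcal O}$ onto $\mathcal R_j|_{\mathcal B}$. Its kernel contains $(\ell\mathcal R_{j-1})|_{\mathcal O}$, which has dimension $h_{\mathcal O}(j-1)$ because $\ell$ has no zero on $\mathcal O$. With $h_{\mathcal O}(-1)=0$, this gives
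$$h_{\mathcal O}(j)-h_{\mathcal O}(j-1)\ge h_{\mathcal B}(j).$$

As a subset of $\mathcal S$, the set $\mathcal B$ satisfies $h_{\mathcal B}(k)=|\mathcal B|\le N$. Summing over $j$ and applying Lemma 21,
$$|\mathcal O|\ \ge\ \sum_{j=0}^{k-1}|\mathcal B|^{j/k}\ \ge\ |\mathcal B|\sum_{s=1}^kN^{-s/k}\ =\ |\mathcal B|\,\frac{1-1/N}{N^{1/k}-1}.$$
Since $(\ln N)/k\le1$, we have $N^{1/k}-1\le1.72(\ln N)/k$. The claim follows from $1-1/N\ge7/8$. ∎

### 4.3 Cutting a Variety by a Sequence of Polynomials

There may be many layers, so we cannot afford a separate exceptional set for each. The next lemma provides one set for an entire nested sequence of zero sets.

**Lemma 23.** *Let $k\ge2$ and $p_1,\dots,p_m\in\mathcal R_k$. Let $\mathcal X_0$ be in linear general position in $\mathbb A$ and of type $(r,\delta)$. There is a set $\mathcal E\subset\mathcal X_0$ with $|\mathcal E|\le\delta k^r$ and the following property. For every $0\le j\le m$, each point of $\mathcal X_0\setminus\mathcal E$ in $\mathcal Z(p_1,\dots,p_j)$ lies on an irreducible subvariety of $\mathcal Z(p_1,\dots,p_j)$ that spans $\mathbb A$.*

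*Proof.* Give an irreducible variety $\mathcal W$ the weight
$$w(\mathcal W)=k^{\dim\mathcal W}\deg\mathcal W.$$
To *cut* a list of irreducible varieties by $p\in\mathcal R_k$ means to replace each member $\mathcal W$ by the components of $\mathcal W\cap\mathcal Z(p)$. By Proposition 2(a), cutting does not increase the total weight.

Start with the components of a variety witnessing the type of $\mathcal X_0$, and cut by the affine equations of $\mathbb A$. The resulting list covers $\mathcal X_0$, lies in $\mathbb A_{\mathbb C}$, and has weight at most $\delta k^r$.

Now cut by $p_1,\dots,p_m$ in turn. Before the first of these cuts and after each one, discard the members that do not span $\mathbb A$. The current list and the discarded varieties together always have weight at most $\delta k^r$. Let $\mathcal E$ consist of the points of $\mathcal X_0$ that lie on some discarded variety.

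If $\mathcal W$ is discarded, the real points of its affine hull form a proper flat of $\mathbb A$, or the empty set. By Proposition 2(b) and linear general position,
$$|\mathcal X_0\cap\mathcal W|\ \le\ \dim\mathcal W+\deg\mathcal W\ \le\ 2^{\dim\mathcal W}\deg\mathcal W\ \le\ w(\mathcal W).$$
Hence $|\mathcal E|\le\delta k^r$.

Finally, let $x\in\mathcal X_0\setminus\mathcal E$ be a zero of $p_1,\dots,p_j$. By induction, $x$ remains on a member of the list through the first $j$ cuts and the discards that follow them. At that stage every member lies in $\mathcal Z(p_1,\dots,p_j)$ and spans $\mathbb A$. ∎

## 5 Proofs of Main Theorems

### 5.1 Proof of Proposition 11

Put $C_j=\mathcal R_j|_{\mathcal X}\subset\mathbb R^N$. The space $C_{j+1}$ is spanned by $C_j$ and its entrywise products with the $D$ coordinate functions. A basis is therefore found by Gaussian elimination on at most $N(D+1)$ vectors of $\mathbb R^N$. The sequence $C_j$ is constant from $j=N-1$ on. A matrix whose rows form a basis of $C_k$ has the same column dependencies as the Veronese matrix, so elimination also yields the layers.

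Let $\mathcal S$ be a layer and $x\in\mathcal S$. By (6), one step of (2) amounts to solving
$$\sum_{a=1}^cg_a(z)\,b_a^\top(z-x)=0\quad(z\in\mathcal S),\qquad g_1,\dots,g_c\in C_{k-1},$$
and mapping the solutions to $\sum_ag_a(x)b_a$. This linear system has at most $N$ equations and $ND$ unknowns. At most $N(D+1)$ such systems are solved in total.

For rational data, represent every intermediate number by straight-line programs for a numerator and a denominator. Whether such a program computes zero can be decided in randomized polynomial time [28]. This simulates all the tests, including $z\in\mathbb L(x)$ and $\mathbb L(x)=\mathbb L(z)$. ∎

### 5.2 Proof of Theorem 12 and Corollary 13

We first count the inliers whose filtration leaves $\mathbb A$. By Lemmas 19 and 22, at most $\frac{2\ln N}{k}|\mathcal S_i\setminus\mathbb A|$ points of $\mathcal S_i\cap\mathbb A$ have $\mathbb L(x)\not\subset\mathbb A$. The layers partition $\mathcal X$, so
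$$\big|\{x\in\mathcal X\cap\mathbb A:\mathbb L(x)\not\subset\mathbb A\}\big|\le\frac{2\ln N}{k}|\mathcal X\setminus\mathbb A|.\tag{8}$$

Next we count the inliers whose filtration does not fill $\mathbb A$. Concatenate bases of $\mathcal I_{\mathcal S_1,k},\mathcal I_{\mathcal S_2,k},\dots$ into a sequence $p_1,\dots,p_m$. Since $k\ge\ln8>2$, Lemma 23 provides a set $\mathcal E$.

Let $x\in\mathcal X_0\setminus\mathcal E$ belong to $\mathcal S_i$, and let $j$ be the total length of the first $i$ bases. By (3), $p_1,\dots,p_j$ span $\mathcal I_{\mathcal S_i,k}$, and in particular vanish at $x$. Lemmas 23 and 20 give $\mathbb A\subset\mathbb L(x)$. Thus
$$\big|\{x\in\mathcal X_0:\mathbb A\not\subset\mathbb L(x)\}\big|\le\delta k^r.\tag{9}$$
Adding (8) and (9) proves Theorem 12.

Under (5), each term of (4) is at most $\alpha N/4$, so at least $\alpha N/2$ points return $\mathbb A$. Each point returns one flat, so the list has at most $2/\alpha$ members. The last claim of Corollary 13 follows from $k\le9\alpha^{-1}\ln N$ and $\ln N\le\frac{r}{2\varepsilon}N^{\varepsilon/r}$. ∎

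### 5.3 Proof of Proposition 14

We reduce from Subset Sum, with positive integers $a_1,\dots,a_m$, where $m\ge3$, and a target $0\le b\le\sum_ia_i$. Put
$$M=1+\sum_ia_i,\qquad T=b+M\sum_{i=1}^m3^i.$$
Consider the $2m$ distinct integers $M3^i$ and $M3^i+a_i$. A subset of them sums to $T$ exactly when it takes one integer from each pair and the selected $a_i$ sum to $b$. Replace each integer $u$ by $mu-T$. We obtain distinct integers $t_1,\dots,t_{2m}$, some $m$ of which sum to zero if and only if the instance is solvable.

Let $\mathcal X$ be the image of these integers under
$$t\mapsto(t,t^2,\dots,t^{m-2},t^m)\in\mathbb R^{m-1}.$$
The points indexed by an $m$-element set $J$ lie on a hyperplane exactly when $\prod_{j\in J}(t-t_j)$ has no term in $t^{m-1}$, that is, when $\sum_{j\in J}t_j=0$.

Any $m-1$ points of $\mathcal X$ are affinely independent, by the Vandermonde determinant. So such $m$ points are in linear general position in their hyperplane. They have type $(1,m)$, and $m=N/2$. An algorithm as in the statement would list this hyperplane, and checking the list would decide the instance. ∎

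### 5.4 Proof of Theorem 15

Let $x\in\mathcal X_i$. For each $j\ne i$, choose an affine function that vanishes on $\mathbb A_j$ but not at $x$. The product of these functions has degree $n-1$, so Lemma 19 gives $\mathbb L(x)\subset\mathbb A_i$.

The proof of (9) used only $k\ge2$. Hence $\mathbb L(x)=\mathbb A_i$ with at most $\delta n^r$ exceptions in $\mathcal X_i$. A flat other than the $\mathbb A_i$ is therefore returned at most $\delta n^{r+1}$ times. Under the stated bound on $|\mathcal X_i|$, each $\mathbb A_i$ is returned more often than that. ∎

### 5.5 Proof of Theorem 16

Inequality (8) is deterministic, so only (9) needs to be replaced.

Fix $k$, one of the random points $x$, and a subfamily $\mathcal J$ of the others. Conditionally on $\mathcal J$, the variety $\mathcal Z(\mathcal I_{\mathcal J,k})\cap\mathbb A_{\mathbb C}$ has finitely many components. Almost surely $x$ avoids those that do not span $\mathbb A$. By Lemma 20, almost surely
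$$x\in\mathcal Z(\mathcal I_{\mathcal J,k})\ \Longrightarrow\ \mathbb A\subset\mathbb L(x;\mathcal J\cup\{x\}).\tag{10}$$
This event is measurable, since finitely many arithmetic operations and zero tests decide it. There are countably many triples $(k,x,\mathcal J)$, so we may assume that (10) holds for all of them. This assumption concerns the inliers only.

Now fix $\mathcal X$, $k$ and the layers. For $x\in\mathcal X_0\cap\mathcal S_i$, put $\mathcal J_x=(\mathcal X_0\cap\mathcal X^{(i)})\setminus\{x\}$. If $x\in\mathcal Z(\mathcal I_{\mathcal J_x,k})$, then (10), (3) and (7) give $\mathbb A\subset\mathbb L(x)$.

For each of the other inliers $x$, some $p_x\in\mathcal R_k$ vanishes on $\mathcal J_x$ but not at $x$. Order these inliers by layer. The matrix $(p_x(y))$ indexed by them is then triangular with nonzero diagonal. So there are at most $h_{\mathcal X_0}(k)$ of them, which proves the first claim.

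For the second, take $k$ as in Corollary 13. Summing Proposition 2(c) over components gives $h_{\mathcal X_0}(k)\le\delta\binom{k+r}{r}$. With $\lambda=\varepsilon\alpha/9$,
$$\binom{k+r}{r}\le(1+\lambda)^k\Big(1+\frac1\lambda\Big)^r\le N^\varepsilon\Big(\frac{10}{\varepsilon\alpha}\Big)^r.$$
Thus $h_{\mathcal X_0}(k)\le\alpha N/4$, and we conclude as in Section 5.2. ∎

### 5.6 Proof of Corollary 17

Let $\nu$ map a point to the vector of its nonconstant monomials of degree at most $e$, and let $\mathbb A$ be the affine hull of $\nu(\mathcal X_0)$. By Proposition 2(c), $h_{\mathcal Y}(e)\le\delta(e+1)^r\le|\mathcal X_0|$. The hypothesis then gives $\mathcal I_{\mathcal X_0,e}=\mathcal I_{\mathcal Y,e}$. Hence $\dim\mathbb A=h_{\mathcal Y}(e)-1$, and $\nu(z)\in\mathbb A_{\mathbb C}$ if and only if $z\in\mathcal Y$.

If $\mathcal X'\subset\mathcal X_0$ is mapped into a flat $\mathbb F\subsetneq\mathbb A$, then $h_{\mathcal X'}(e)\le\dim\mathbb F+1<h_{\mathcal Y}(e)$. It follows that $|\mathcal X'|\le\dim\mathbb F+1$, so $\nu(\mathcal X_0)$ is in linear general position in $\mathbb A$. It lies on $\nu(\mathcal Y)$, which has dimension $r$ and degree $\delta e^r$. Apply Corollary 13 to $\nu(\mathcal X)$, and output the data points whose images lie on each listed flat.

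To keep the cost polynomial, retain at most $N-1$ monomials that, together with $1$, form a basis of $C_e$. They are found as in Section 5.1. Projecting onto these coordinates is injective on the affine hull of $\nu(\mathcal X)$ and on its complexification, so it preserves all the properties above. ∎

## 6 Conclusions

We showed that algebraic structure inside the subspaces, which violates the hypothesis of classical ASC, makes clustering tractable. Peeling off Veronese bases and growing a flat from each point recovers subspaces of any dimension among a majority of arbitrary outliers. The cost is exponential only in the intrinsic dimension of the inliers. Three questions remain open: whether the logarithmic gap for curves can be closed, whether the exponential dependence on $r$ is necessary for all algorithms, and how much noise on the inliers can be tolerated.
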